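# Noise Thresholds for Self-Similar Hierarchies: Exact Clustering at Constant Signal per Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting $n$ points into two clusters without error from noisy similarities requires a signal-to-noise ratio of order $\sqrt{\log n}$, and guarantees for recursive clustering pay this price at every split. We show that a deep hierarchy need not pay it anywhere. We study the Gaussian hierarchical block matrix in which all splits have the same constant signal-to-noise ratio $\lambda$, and we find its sharp threshold for exact recovery at every depth. Suppose the hierarchy continues down to clusters of size $n^{o(1)}$. If $\lambda^2<8\log 2$, then not even the first split can be recovered. If $\lambda^2>8\log 2$, then the smallest recoverable clusters have size $n^{a+o(1)}$, where $a=4\log 2/(\lambda^2-4\log 2)$. A polynomial-time algorithm attains this limit throughout the feasible range.

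## 1 Introduction

Balakrishnan, Xu, Krishnamurthy and Singh [3] model hierarchical data as an ideal block matrix plus noise of scale $\sigma$, and ask how small a cluster can be recovered exactly. For a single balanced split of $m$ points with similarity gap $\gamma$, they prove that exact recovery is possible precisely when $\gamma\sqrt m/\sigma$ is at least of order $\sqrt{\log m}$. For a hierarchy, they solve the splits one after another, each without error.

This leaves a natural question. *Can a hierarchy be much easier than every one of its splits?* The cleanest test is the hierarchy whose splits are all equally hard, so that $\gamma\sqrt m/\sigma$ is the same constant at every scale. Taken alone, each split would force any method to misplace a constant fraction of its points. One might expect these errors to pile up over $\log n$ levels. In fact the lower levels correct the upper ones.

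We make three contributions.

- We show that a constant signal per split suffices to recover polynomially many clusters without a single mistake.
- We determine the exponent of the smallest recoverable cluster size. It differs from the one suggested by the known threshold for trees of bounded size.
- We give a polynomial-time algorithm that attains this exponent, so exact recovery in this model has no computational gap.

## 2 Related Work and Definitions

The recursive spectral analysis of [3] was extended to sampled similarities by Krishnamurthy et al. [7], and to sparse networks by Li et al. [9] and Lei, Li and Lou [8]. These results get each split exactly right before moving on, and they require a signal of order at least $\sqrt{\log n}$ per split. The authors of [8] point out that approximate recovery of one split does not carry over to the next, because an impure estimated cluster no longer follows the model. Our algorithm must overcome this obstacle $\log n$ times in a row.

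The closest result is due to Dreveton, Kuroda, Grossglauser and Thiran [5]. For a hierarchical stochastic block model on a fixed tree, they find the exact recovery threshold at each depth and attain it with a bottom-up method. The threshold is given by the Chernoff–Hellinger divergence of Abbe and Sandon [1], and it shows that fine structure can help to recover coarse structure. On a fixed tree, a signal of order $\sqrt{\log n}$ is still needed. We consider polynomially many leaves and constant signal. In this regime the pairwise divergence no longer gives the threshold, and the leaves are too faint to be found first by a flat spectral method.

If all labels but one are revealed, the remaining problem is a variant of decoding Sahai's repeated pulse-position code [12]. The error exponent in our theorems is the orthogonal-coding exponent that he obtains for that code. The difficulty in clustering is that the codebook consists of the other labels, which are unknown.

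Several of our tools have precedents. Labelling a held-out block from an estimate on the other blocks is used by Mossel, Neeman and Sly [11]. We iterate this step by dynamic programming over subsets of $O(\log n)$ blocks, as in colour coding [2]. Hopkins and Steurer [6] use colour coding, and also validation on held-out data, for block models. Our lower bound uses a standard change of measure for branching random walks [10].

### 2.1 Definitions

Logarithms are natural unless a base is shown. For binary words $x,y$, let $t(x,y)$ be the length of their longest common prefix. We write $x\in v$ when $v$ is a prefix of $x$, and we put $m_t=n2^{-t}$.

**Definition 1** *Draw labels $x_1,\dots,x_n$ independently and uniformly from $\{0,1\}^h$. The clusters are the sets $C_v=\{i:x_i\in v\}$, and $|v|$ is the depth of $C_v$. The **self-similar hierarchical block matrix** with signal $\lambda$ is $W=A+R$, where, with $t=t(x_i,x_j)$,*

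$$A_{ij}=\lambda\sigma\sqrt{2/m_t}\quad(t<h),\qquad A_{ij}=\lambda\sigma(1+\sqrt2)/\sqrt{m_h}\quad(t=h).$$

*The matrix $R$ is symmetric and independent of the labels. Its entries are independent, $\mathcal N(0,\sigma^2)$ above the diagonal and $\mathcal N(0,2\sigma^2)$ on it.*

Thus similarity falls off as the inverse square root of the size of the smallest common cluster. The value at $t=h$ is the average that the first formula would give if the tree went on forever. This is a noisy hierarchical block matrix in the sense of [3], with constant blocks and nearly balanced splits.

Let $\chi_v(x)$ equal $1$ if $x\in v0$, $-1$ if $x\in v1$, and $0$ otherwise. Summing a geometric series gives

$$A_{ij}=\frac{\lambda\sigma}{\sqrt n}\,\Gamma(x_i,x_j),\qquad \Gamma(x,y)=1+\sqrt2+\sum_{|v|<h}2^{|v|/2}\chi_v(x)\chi_v(y).\tag{1}$$

At a split of a cluster of depth $t$, the mean similarity within the two halves exceeds the similarity between them by $2\lambda\sigma/\sqrt{m_t}$. In this sense all splits are equally hard. Our results are stated in terms of

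$$\rho=\frac{\lambda^2}{4\log 2}.$$

## 3 Algorithm and Main Results

The signal $\lambda$ is fixed, while $h$ and $\sigma$ may depend on $n$. All three are known.

**Assumption 1** *The leaf size $m_h$ grows faster than every power of $\log n$.*

A *depth-$\ell$ estimate* on a set $U$ of points is a map $\hat x:U\to\{0,1\}^\ell$. Given such an estimate, we label a point $i\notin U$ by least squares:

$$\hat x_i=\arg\min_{y\in\{0,1\}^\ell}\ \sum_{j\in U}\big(W_{ij}-\bar A(y,\hat x_j)\big)^2.\tag{2}$$

Here $\bar A(y,y')$ is the expected similarity of two points whose labels begin with $y$ and $y'$. The rule chooses all $\ell$ bits afresh, so it can undo mistakes made near the root.

Divide the points into $K=\Theta(\log n)$ groups $V_1,\dots,V_K$ of equal size, up to rounding. For $S\subseteq[K]$ let $V_S=\bigcup_{g\in S}V_g$. The algorithm keeps an estimate on $V_S$ for every $S$ of a given cardinality, computed only from entries inside $V_S$.

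A **round** raises this cardinality by one. For each larger set $S$, it renames the clusters of the estimates on $V_{S\setminus g}$, $g\in S$, so that they agree with one another. It then labels each $V_g$ from the estimate on $V_{S\setminus g}$ by (2).

**Algorithm 1** ($T_1$ and $T_2$ are constants; Appendix A specifies each step.)

> Start with the trivial estimate for every $S$ of size $K-1-h(T_1+T_2+1)$.
>
> For $\ell=0,\dots,h-1$:
> 1. *Clean.* Run $T_1$ rounds.
> 2. *Seed.* For each estimated cluster, take the span of the top $2\lceil\log^2n\rceil$ eigenvectors of its submatrix.
> 3. *Amplify.* Run $T_2$ rounds, multiplying these subspaces by the blocks $W[V_g,V_{S\setminus g}]$.
> 4. *Select.* Choose one vector from each subspace.
> 5. *Split.* Run one round, using the chosen vectors to append a bit to every label.
>
> Run one last round, which labels all $n$ points.

**Theorem 1** *Fix $\lambda,\eta>0$ and let Assumption 1 hold. Suppose that $1\le d\le h$ and*

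$$(\rho-1)(h-d)\ \ge\ (1+\eta)\log_2 n.$$

*Then Algorithm 1 runs in polynomial time and, with probability tending to one, exactly recovers every cluster of depth at most $d$.*

We comment on this result.

1. An isolated split ($h=1$) has its threshold at $\lambda^2=2\log n$ [4]. In Theorem 1, $\lambda$ is a constant.
2. By (1), a split at depth $t$ contributes an eigenvalue of about $\lambda\sigma\sqrt{m_t}$. This exceeds the noise scale $\sigma\sqrt n$ only for $t<2\log_2\lambda$. The algorithm therefore relies on $\Theta(\log n)$ levels that are buried in the bulk of the spectrum of $W$.
3. Running time counts arithmetic operations, Gaussian draws and eigendecompositions. The degree of the polynomial depends on $\lambda$ and is large.

### 3.1 Information-Theoretic Limits

No method does better, whatever its running time.

**Theorem 2** *Fix $\lambda,\eta>0$ and let Assumption 1 hold. Suppose that $1\le d\le h$ and*

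$$(\rho-1)(h-d)\ \le\ (1-\eta)\log_2 n.$$

*Then every estimator of the partition $\{C_v:|v|=d\}$ fails with probability tending to one.*

Since $m_d=2^{h-d}m_h$, the two theorems determine the resolution of a hierarchy of full depth.

**Corollary 3** *Let Assumption 1 hold with $m_h=n^{o(1)}$.*

- *If $\lambda^2<8\log 2$, then the first split cannot be recovered exactly.*
- *If $\lambda^2>8\log 2$, put $a=1/(\rho-1)$ and fix $\eta>0$. All clusters of size at least $n^{a+\eta}$ can be recovered exactly in polynomial time. No level with $m_d\le n^{a-\eta}$ can be recovered exactly by any method.*

For example, $\lambda=3$ gives $a\approx0.45$, and $\lambda=4$ gives $a\approx0.21$.

The Gaussian analogue of the criterion in [5] asks that any two leaves separated at depth $d$ have Chernoff divergence above $\log n$. In our model this reads $\rho(h-d+2)>\log_2n$. The true threshold has $\rho-1$ in place of $\rho$. Each additional level supplies evidence, but it also doubles the number of wrong leaves that a point could resemble by chance.

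## 4 Proof Outlines

**Outline of proof of Theorem 1.** The newest bit of each label is always wrong for a constant fraction of the points, so we maintain an invariant instead of driving the error to zero. At most $6\%$ of each cluster is mislabelled, and errors become geometrically rarer with their distance in the tree.

In a round, the rows being labelled are independent of the estimate used to label them. The error bound therefore obeys an explicit recursion. When $\lambda^2\ge8\log 2$, this recursion takes $6\%$ down to $3.5\%$. Rounds also make the errors nearly independent of the bits that have not yet been estimated.

Next we split each impure cluster. Its membership depends on the noise, so we use bounds that are uniform over all possible memberships. They give a small subspace that is weakly correlated with the right split. Because the errors hardly depend on the deeper bits, that split is almost an exact eigenvector of the signal, and a bounded number of power steps amplifies it. The new bit adds less than $2.5\%$ error, which restores the invariant.

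In the last round, a point is sent to a given leaf at distance $k$ with probability at most $2^{-\rho k+o(k)}$. There are $2^{k-1}$ such leaves, and a union bound finishes the proof.

**Outline of proof of Theorem 2.** When the other labels are known, the likelihood of a subtree is the partition function of a branching random walk. A large-deviation bound shows that a point is misplaced at depth $d$ with probability at least $n^{-1+\Omega(1)}$. It follows that the partitions at one move from the truth have far more posterior mass, in total, than the truth itself.

## 5 Discussion

The logarithmic factor in the threshold for a single split can be spread over the levels of a hierarchy. For the self-similar model we have found exactly how far this goes, both statistically and computationally.

Our algorithm is not practical, and we report no experiments. It would be useful to know whether the same steps succeed on the full matrix, without the dynamic program. Our proofs also use Gaussian noise, balanced splits and constant blocks, whereas [3] allows more general matrices. Finally, comparing the signal energy $\lambda^2nh/4$ with the label entropy $nh\log2$ suggests that approximate recovery of a deep hierarchy has its threshold at $\rho=1$. We have not proved this.

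## A Proof of Theorem 1

The proof has five parts:

1. We record properties of the ideal matrix.
2. We describe estimates by their error channels.
3. We show that rounds reduce the error.
4. We split an impure cluster.
5. We choose the constants and analyze the last round.

Take $\sigma=1$. Since $h-d\le\log_2n$, the hypothesis gives $\rho\ge2+\eta$. Hence $\lambda>\lambda_0:=\sqrt{8\log2}=2.3548\ldots$

We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$". There are only polynomially many sets $S$, groups and clusters, so all such events may be assumed to hold together. Terms $o(1)$ are uniform over these choices. The standard Gaussian upper tail is denoted by $Q$.

### A.1 The Ideal Matrix at Depth $\ell$

Fix $\ell\le h$. A *leaf* is a word of length $h$, and a *cell* is a word of length $\ell$. The *distance* between cells $w,y$ is $\ell-t(w,y)$. There are $2^{k-1}$ cells at distance $k\ge1$ from a given cell. Integrals refer to the uniform measure on leaves that gives each cell mass one.

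Put $\kappa=2^{-\ell/2}\Gamma$. Definition 1 and (1) give the following facts.

- The kernel $\kappa$ is positive semidefinite, and $\chi_v$ is an eigenfunction with eigenvalue $2^{(\ell-|v|)/2}$.
- Between cells at distance $k\ge1$, it equals $\kappa_k:=2^{(1-k)/2}$.
- Within a cell $w$, we have $\kappa\ge\sqrt2$ and $\int_w\kappa(z,z')\,dz'=\kappa_0:=1+\sqrt2$.

For cells $w,y$ at distance $k\ge0$, let $\bar\kappa(w,y)=\kappa_k$. When $k\ge1$, consider the function on cells

$$f=\bar\kappa(w,\cdot)-\bar\kappa(y,\cdot).$$

Let $I$ and $J$ be the sets of cells at distance less than $k$ from $w$ and from $y$ respectively. Then $f=\bar\kappa(w,\cdot)-\kappa_k>0$ on $I$, $f<0$ on $J$, and $f=0$ elsewhere. Moreover,

$$\sum_If^2=\sum_Jf^2=k+1,\qquad\sum_If=\sum_J|f|=2^{k/2}.\tag{3}$$

The first identity follows from Parseval's formula in (1), which gives $\sum f^2=\sum_{|v|<\ell}(\chi_v(w)-\chi_v(y))^2=4+2(k-1)$. The second is a geometric sum.

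### A.2 Rounds and Channels

**Copies of the data.** Suppose that $\theta_j>0$ and $\sum_j\theta_j=1$. A variable $\mathcal N(\mu,1)$ can be turned, without knowledge of $\mu$, into independent variables $\mathcal N(\mu,1/\theta_j)$. One samples them given their $\theta$-weighted mean, which is a sufficient statistic. Applying this entrywise, we split $W$ into a *working copy* with $\theta_0=1-1/\log n$ and $O(\log n)$ *spare copies*, each with noise of standard deviation $O(\log n)$. Only Step 4 uses the spare copies.

Take $K=\lceil C\log n\rceil$, with $C$ so large that $\lambda^2\theta_0|V_S|/n\ge\lambda_0^2$ for every $S$ that the algorithm uses. For a depth-$\ell$ estimate on $U$, write $m=|U|2^{-\ell}$. Except in the last round, whenever we read the working copy against this estimate, we add fresh noise and rescale so that

$$W_{ij}=\lambda_0\,\kappa(x_i,x_j)/\sqrt m+G_{ij},\tag{4}$$

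where $G$ is distributed as $R$. Rule (2) then uses $\bar A=\lambda_0\bar\kappa/\sqrt m$.

**Channels.** A *channel* $P(y|z)$ assigns to each leaf $z$ a distribution on cells $y$. Put $\tau=(\log n)^{-10}$. An estimate on $U$ **follows** $P$ if, after renaming its values by a tree automorphism,

$$\Big|\frac1m\#\{j\in U:x_j\in v,\ \hat x_j\in v'\}-\int_vP(v'|z)\,dz\Big|\le\tau\,2^{\ell-\max(|v|,|v'|)}\tag{5}$$

for all words with $|v|\le h$ and $|v'|\le\ell$. In the analysis we always use the renamed values.

Each of $\kappa(z,x_j)$ and $\bar\kappa(y,\hat x_j)$ is a combination of prefix indicators, one of each length $t$, with coefficients $O(2^{(t-\ell)/2})$. So by (5), if $F_j$ is a product of two such factors, then $\frac1m\sum_jF_j$ equals the corresponding integral against $P$ up to $O(\tau h^2)=o(1)$.

Let $\bar P(y|w)=\int_wP(y|z)\,dz$. We call $P$ **$\varepsilon$-good** if there are numbers $\varepsilon_k\le0.7^k$ with $\sum_{k\ge1}\varepsilon_k\le\varepsilon$ such that

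$$\bar P(y|w)\le2^{1-k}\varepsilon_k\quad\text{whenever $w$ and $y$ are at distance }k\ge1.$$

The off-diagonal row sums and column sums of $\bar P$ are then at most $\varepsilon$.

We also need to measure how much $P$ depends on the deeper bits. Let $H(z,y)=\int\kappa(z,z')P(y|z')\,dz'$, and define

$$\operatorname{osc}(P)=\max\|P(\cdot|z)-P(\cdot|z')\|_2,\qquad\Delta(P)=\max\|H(z,\cdot)-H(z',\cdot)\|_2,$$

with both maxima taken over leaves $z,z'$ in a common cell. On that cell $\kappa(z,\cdot)-\sqrt2$ is a probability density, and outside it $\kappa(z,\cdot)=\kappa(z',\cdot)$. Hence $\Delta(P)\le\operatorname{osc}(P)$.

In a round, fix $S$ and $g$. Condition on the labels and entries inside $U=V_{S\setminus g}$, and on the randomness used to process them. The pairs $(x_i,\hat x_i)$ for $i\in V_g$ are then independent and identically distributed, with $x_i$ uniform. We call the conditional law of $\hat x_i$ given $x_i$ the *output channel*.

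**Lemma 4** *(One round) Suppose that the input estimates follow $0.06$-good channels and that the output channels are $0.06$-good. Then w.o.p. the labelling of each $V_g$ follows its output channel, and the estimate on $V_S$ follows the average of these channels.*

**Proof** The count in (5) for $V_g$ is binomial with mean at most $2|V_g|2^{-\max(|v|,|v'|)}$. By Bernstein's inequality, (5) fails with probability at most $2\exp(-c\tau^2|V_g|2^{-h})=n^{-\omega(1)}$.

To make the names agree, the algorithm fixes $g_0\in S$. It matches each cluster of the estimate on $V_{S\setminus g}$ with the cluster of the estimate on $V_{S\setminus g_0}$ that it meets most. Two estimates of the same cell share at least $(0.88-o(1))m$ points. Estimates of different cells share at most $(0.12+o(1))m$. So the matching is correct, and (5) can be averaged over $g$ with weights $|V_g|/|V_S|$. □

Averaging preserves common bounds on $\varepsilon_k$, $\operatorname{osc}$ and $\Delta$. It therefore suffices to study one output channel.

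### A.3 Cleaning

Put $\Delta_0=10^{-4}$.

**Lemma 5** *(Contraction) Let $0.035\le\varepsilon\le0.06$. Suppose that the input estimate follows an $\varepsilon$-good channel $P$ with $\Delta(P)\le\Delta_0$. Then, for large $n$, the output channel $P'$ has the following properties.*

1. *If $y$ is at distance $k\ge1$ from the cell of $z$, then $P'(y|z)\le2^{1-k}\varepsilon'_k$. The numbers $\varepsilon'_k$ depend only on $\varepsilon$, and they satisfy $\varepsilon'_k\le0.0235\cdot0.65^{k-1}$ and $\sum_k\varepsilon'_k\le\varepsilon-0.0008$.*
2. *$\operatorname{osc}(P')\le0.85\,\Delta(P)+o(1)$.*

**Proof**

**Step 1: pairwise errors.** Let $x_i=z\in w$, and let $y$ be at distance $k\ge1$ from $w$. Rule (2) prefers $y$ to $w$ only if

$$\frac1{\sqrt m}\sum_{j\in U}\Big(W_{ij}-\lambda_0\frac{\bar\kappa(w,\hat x_j)+\bar\kappa(y,\hat x_j)}{2\sqrt m}\Big)f(\hat x_j)\le0.$$

The left side is Gaussian with variance $V$ and mean $\lambda_0(V/2-\Lambda)$, where

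$$V=\frac1m\sum_jf(\hat x_j)^2,\qquad\Lambda=\frac1m\sum_j\big(\bar\kappa(w,\hat x_j)-\kappa(z,x_j)\big)f(\hat x_j).$$

Therefore

$$P'(y|z)\le Q\big(\lambda_0(\sqrt V/2-\Lambda/\sqrt V)\big).\tag{6}$$

The average of $H(z,s')$ over $z\in w$ is $\sum_s\bar\kappa(w,s)\bar P(s'|s)$, and the vector $H(z,\cdot)$ is within $\Delta(P)$ of its average. So (5) gives

$$V=\sum_{s,s'}\bar P(s'|s)f(s')^2+o(1),\tag{7}$$

$$\Lambda\le\sum_{s\ne s'}\bar P(s'|s)\big(\bar\kappa(w,s')-\bar\kappa(w,s)\big)f(s')+\Delta(P)\sqrt{2(k+1)}+o(1).\tag{8}$$

By (3), $V\ge2(1-\varepsilon)(k+1)-o(1)$. We bound the sum in (8) in two parts, again using (3).

- If $s'\in I$, then $\bar\kappa(w,s')-\bar\kappa(w,s)\le f(s')+\kappa_k\mathbf 1\{s\notin I\cup J\}$. Cells outside $I\cup J$ are at distance more than $k$ from $s'$. So these terms total at most $\varepsilon(k+1)+\sqrt2(\varepsilon-\varepsilon_k)$.
- If $s'\in J$, the term is positive only when $s\in I$, and then it is at most $2^{1-k}\varepsilon_kf(s)|f(s')|$. These terms total at most $2\varepsilon_k$.

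The sum is thus at most $\varepsilon(k+3)$. The argument of $Q$ in (6) is consequently at least

$$\lambda_0\sqrt{\frac{k+1}2}\cdot\frac{1-2\varepsilon-2\varepsilon/(k+1)}{\sqrt{1-\varepsilon}}-\frac{\lambda_0\Delta_0}{\sqrt{1-\varepsilon}}-o(1).$$

For $0\le c\le3$ and $\varepsilon\le0.06$, we have $(1-c\varepsilon)/\sqrt{1-\varepsilon}\ge(1-c\varepsilon)(1+\varepsilon/2)\ge1-c\varepsilon+0.41\varepsilon$. We spend $0.01\varepsilon$ of this on the last two terms. For large $n$, the argument is then at least

$$\zeta_k=\lambda_0\sqrt{\frac{k+1}2}\Big(1-1.6\varepsilon-\frac{2\varepsilon}{k+1}\Big).$$

We take $\varepsilon'_k=2^{k-1}Q(\zeta_k)$.

**Step 2: summing the errors.** With $\alpha=1-1.6\varepsilon$, we have $\zeta_{k+1}^2-\zeta_k^2\ge4(\alpha^2-\varepsilon^2)\log2$. Since $Q(\zeta)e^{\zeta^2/2}$ is decreasing, it follows that $\varepsilon'_{k+1}/\varepsilon'_k\le2^{1-2(\alpha^2-\varepsilon^2)}$. In the following table the $\zeta_k$ are rounded down and the remaining computed entries are upper bounds.

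| $\varepsilon$ | $\zeta_1,\zeta_2,\zeta_3$ | $\varepsilon'_1$ | $\varepsilon'_2$ | $\varepsilon'_3$ | ratio | $\sum_k\varepsilon'_k$ |
|---|---|---|---|---|---|---|
| 0.035 | 2.140, 2.655, 3.085 | 0.0162 | 0.0080 | 0.0041 | 0.59 | 0.0342 |
| 0.06 | 1.987, 2.491, 2.910 | 0.0235 | 0.0128 | 0.0073 | 0.65 | 0.0572 |

Each $\zeta_k$ is positive, affine and decreasing in $\varepsilon$. So each $\varepsilon'_k$ is convex and increasing in $\varepsilon$, and the two rows imply the first claim on the whole interval.

**Step 3: oscillation.** Let $\hat C_s=\{j:\hat x_j=s\}$. Rule (2) depends on row $i$ only through the sums $Y_s=|\hat C_s|^{-1/2}\sum_{j\in\hat C_s}W_{ij}$. Given $x_i=z$, these are independent unit-variance Gaussians with means

$$\mu_s(z)=\lambda_0\sqrt{m/|\hat C_s|}\;\hat H(z,s),\qquad\hat H(z,s)=\frac1m\sum_{j\in\hat C_s}\kappa(z,x_j).$$

Let $z,z'\in w$. The vectors $\hat H(z,\cdot)-\hat H(z',\cdot)$ and $H(z,\cdot)-H(z',\cdot)$ involve only labels in $w$, so both have $\ell_1$ norm $O(1)$. By (5), they differ by $O(\tau)$ in each coordinate, and hence by $o(1)$ in $\ell_2$. Thus

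$$\|\mu(z)-\mu(z')\|_2\le\lambda_0\Delta(P)/\sqrt{1-\varepsilon}+o(1).$$

Move the mean $\mu$ linearly from $\mu(z)$ to $\mu(z')$. The statistics of Step 1 have fixed variances and means that are affine in $\mu$. So the probability of an output other than $w$ stays below $\varepsilon$.

Let $E$ be a set of outputs that excludes $w$. Along the segment, its probability has derivative $\mathbb E[\langle\mu(z')-\mu(z),Y-\mu\rangle\mathbf 1_E]$. By Cauchy–Schwarz, this is at most $\sqrt\varepsilon\,\|\mu(z)-\mu(z')\|_2$ in absolute value. The same quantity therefore bounds the total variation distance between $P'(\cdot|z)$ and $P'(\cdot|z')$. Their $\ell_2$ distance is at most $\sqrt2$ times as large. Finally, $\sqrt2\,\lambda_0\sqrt{0.06/0.94}<0.85$. □

Let $\delta\le\Delta_0$ be a small constant, chosen later. Call an estimate **clean** if it follows a $0.035$-good channel with $\operatorname{osc}\le\delta$. By Lemmas 4 and 5, a constant number $T_1$ of rounds turns estimates that follow $0.06$-good channels with $\Delta\le\Delta_0$ into clean ones. Further rounds keep them clean, and they give a clean labelling of each single group.

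### A.4 Splitting an Impure Cluster

Fix $\ell<h$, a clean estimate on $U$, and a cell $w$. Put

$$\hat C=\{j\in U:\hat x_j=w\},\qquad\varepsilon=0.035,\qquad p=\bar P(w|w)\in[0.965,1].$$

Then $|\hat C|/m\le p+\varepsilon+o(1)$. Give $\mathbb R^{\hat C}$ the inner product $\langle u,u'\rangle=\frac1m\sum_ju_ju'_j$. A vector is *centred* if its entries sum to zero, and $\Pi$ is the projection onto centred vectors.

Write $\chi$ both for $\chi_w$ and for the vector $(\chi_w(x_j))_{j\in\hat C}$. By (1), the kernel $\kappa^\perp=\kappa-\chi\otimes\chi$ is positive semidefinite. Define

$$a(u)=\langle u,\chi\rangle,\qquad b(u)^2=\frac1{m^2}\sum_{i,j}u_iu_j\,\kappa^\perp(x_i,x_j).$$

Thus $a$ measures the split that we want, and the seminorm $b$ measures all other signal. Let $B$ be the matrix $(\kappa(x_i,x_j)/m)_{i,j\in\hat C}$. Its row sums are $O(1)$, so $\|B\|=O(1)$. In this section, terms $o(1)$ may be absorbed into $O(\delta)$.

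**Lemma 6** *(Spectrum of the signal) We have $\langle\chi,\mathbf 1\rangle=O(\delta)$, $\|\Pi\chi\|^2=p+O(\delta)$ and $b(\Pi\chi)=O(\delta)$. Every centred $u$ satisfies $b(u)^2\le0.71\|u\|^2$.*

**Proof** By (5), $\hat C$ contains $(p+O(\delta))m2^{\ell-h}$ points from each leaf of $w$. This gives the first two claims. It also gives $b(\chi)=O(\delta)$, because $\kappa^\perp$ annihilates the function $\chi$ and has norm at most $\kappa_0$ on a cell. Since $b(\mathbf 1)=O(1)$, the third claim follows.

For the last claim, write $u=u_{\rm in}+u_{\rm out}$ according to whether $x_j\in w$. Write $\kappa^\perp=\kappa'+\kappa''$, where $\kappa'$ collects the terms of (1) for words that strictly extend $w$. The eigenvalues of $\kappa'$ are at most $2^{-1/2}$, and each leaf has at most $(1+\tau)m2^{\ell-h}$ points. So $\kappa'$ contributes at most $0.71\|u_{\rm in}\|^2$ to $b(u)^2$.

The kernel $\kappa''$ is positive semidefinite. It equals $\kappa_0$ on $w\times w$ and equals $\kappa$ elsewhere. Since $u$ is centred, the quadratic form of $\kappa''$ at $u_{\rm in}$ is

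$$\kappa_0\langle u_{\rm in},\mathbf 1\rangle^2=\kappa_0\langle u_{\rm out},\mathbf 1\rangle^2\le\kappa_0(\varepsilon+o(1))\|u_{\rm out}\|^2\le0.1\|u_{\rm out}\|^2.$$

The submatrix of $B$ on the points with $x_j\notin w$ has row sums at most $\kappa_0\varepsilon+\Delta(P)+o(1)\le0.1$. So the form at $u_{\rm out}$ is also at most $0.1\|u_{\rm out}\|^2$. By the triangle inequality, $\kappa''$ contributes at most $0.4\|u_{\rm out}\|^2$. □

**Seeding.** Let $D=\lceil\log^2n\rceil$ and $M=W[\hat C,\hat C]/\sqrt m$. Step 2 takes $\mathcal U$ to be the image under $\Pi$ of the span of the top $2D$ eigenvectors of $M$.

**Lemma 7** *(Seed) There is an absolute constant $C_1$ such that, if $\delta$ is small, then w.o.p. $\mathcal U$ contains a vector with $a(u)=1$ and $\|u\|\le C_1$.*

**Proof** We have $M=\lambda_0B+G[\hat C,\hat C]/\sqrt m$. The set $\hat C$ depends on $G$, so we fix the labels and take union bounds over its possible values. Cells at distance $k\ge1$ from $w$ contain at most $2^km$ points, and at most $(0.7^k+\tau)m$ of these lie in $\hat C$. The logarithm of the number of possible sets is therefore at most

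$$O(m)+\sum_{k\le\ell}(0.7^k+\tau)\,m\log(e2^k/0.7^k)=O(m).$$

*Upper bounds.* For a fixed set $\hat C$, the sum of the top $r$ eigenvalues of $G[\hat C,\hat C]$ has mean at most $2r|\hat C|^{1/2}\le2.035\,r\sqrt m$. It is a $\sqrt{2r}$-Lipschitz function of standard Gaussians. Apply Gaussian concentration with $r=1$ and $r=D$, and take the union bound. We find that w.o.p. the largest eigenvalue is $O(\sqrt m)$ and the $D$-th is at most $2.04\sqrt m$.

Since $\int\kappa(z,z')^2dz'=O(h)$, we have $\|B\|_F^2=O(h)$. So the $D$-th eigenvalue of $B$ is $o(1)$. By Weyl's inequality, the largest eigenvalue of $M$ is $O(1)$ and the $2D$-th is at most $2.04+o(1)$.

*Lower bound.* Let $C=C_w\cap U$ and $T=C\cap\hat C$. Let $\chi_C$ and $\chi_T$ be the vectors with entries $\chi_w(x_j)$ on these sets and zero elsewhere. W.o.p. $\chi_C^\top G\chi_C=o(m^{3/2})$. For fixed $T$, the difference $\chi_C^\top G\chi_C-\chi_T^\top G\chi_T$ is a centred Gaussian with variance

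$$2(|C|^2-|T|^2)\le(4\varepsilon+o(1))m^2.$$

The binary entropy of $0.035$ is below $0.152$, so there are at most $e^{0.152m}$ possible sets $T$. Since $\sqrt{8\cdot0.035\cdot0.152}<0.207$, w.o.p. all of them satisfy $\chi_T^\top G\chi_T\ge-0.21m^{3/2}$. Also $\kappa\succeq\chi\otimes\chi$. The Rayleigh quotient of $M$ at $\chi$ is therefore at least

$$\lambda_0p-0.21/p-o(1)>2.05.$$

Comparing the two bounds shows that a constant fraction of $\|\chi\|^2$ lies in the span of the top $2D$ eigenvectors. So some unit vector in this span has $a(u)\ge c$, with $c>0$ absolute. By Lemma 6, centring changes $a(u)$ by $O(\delta)$. Rescaling gives the claim. □

**Amplifying.** Consider a round with $U=V_{S\setminus g}$. For centred $u\in\mathbb R^{\hat C}$ and $i\in V_g$, define

$$(Lu)_i=\frac1{\lambda_0\sqrt m}\sum_{j\in\hat C}W_{ij}u_j=a(u)\chi(x_i)+r(x_i)+\frac{\|u\|}{\lambda_0}\,\xi_i,\tag{9}$$

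where $r(z)=\frac1m\sum_j\kappa^\perp(z,x_j)u_j$. If $u$ is determined by the labels, entries and randomness inside $U$, then the $\xi_i$ are independent standard Gaussians. They are also independent of the pairs $(x_i,\hat x_i)$. Indeed, (2) uses only the sums $Y_s$, and $u$ is orthogonal to the indicator of every $\hat C_s$.

Restrict $Lu$ to $\{i\in V_g:\hat x_i=w\}$ and centre it there. Call the result $\Pi Lu$. In Step 3, the new subspace for $S$ and $w$ consists of all vectors whose restriction to each $V_g$ is $\Pi Lu$ for some $u$ in the old subspace for $S\setminus g$ and $w$. Its vectors are centred. The dimension grows by a factor of at most $K$ per round, so it remains polylogarithmic.

**Lemma 8** *(Amplification) For every $0<\beta\le0.01$ there is a constant $T_2$ with the following property. If $\delta$ is small enough, then after $T_2$ rounds, w.o.p. every subspace contains a vector with $a(u)=1$, $\|u\|^2\le1.31$ and $b(u)\le\beta$.*

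**Proof** Take an old vector $u$ with $a(u)=1$ and $\|u\|=O(1)$. The labelling of $V_g$ is clean, so Lemma 6 applies to it, with its own values of $m$ and $p$.

For any centred $u'$ on the new cluster, Cauchy–Schwarz for $\kappa^\perp$ gives $|\langle u',r\rangle|\le b(u')b(u)$. By Lemma 6,

$$\|\Pi r\|\le\sqrt{0.71}\,b(u),\qquad b(\Pi r)\le0.71\,b(u),\qquad a(\Pi r)=\langle\Pi\chi,r\rangle=O(\delta).$$

Now condition also on the pairs $(x_i,\hat x_i)$. W.o.p. $\|\Pi\xi\|^2\le p+\varepsilon+o(1)$, and the inner products of $\Pi\xi$ with $\chi$ and $r$ are $o(1)$. Moreover,

$$\mathbb E\,b(\Pi\xi)^2\le\operatorname{tr}(B)/m=O(2^{(h-\ell)/2}/m)=o(1).$$

As a function of the standard Gaussian vector $\xi$, the quantity $b(\Pi\xi)$ is $m^{-1/2}$-Lipschitz. Hence w.o.p. $b(\Pi\xi)=o(1)$.

By (9), $a(\Pi Lu)=p+O(\delta)$. The vector $u'=\Pi Lu/a(\Pi Lu)$ therefore has $a(u')=1$ and

$$b(u')\le\frac{0.71}p\,b(u)+O(\delta)\le0.74\,b(u)+O(\delta),$$

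$$\|u'\|^2\le\frac{p+0.71\,b(u)^2+(p+\varepsilon)\|u\|^2/\lambda_0^2}{p^2}+O(\delta)\le1.04+b(u)^2+0.2\|u\|^2.$$

Concatenating these vectors over $g\in S$ averages their values of $a$ and of $\|\cdot\|^2$. By the triangle inequality, $b$ of the concatenation is at most the average of their values of $b$.

Start from Lemma 7. Both recursions remain bounded by absolute constants, and they converge geometrically to $b=O(\delta)$ and $\|u\|^2\le1.3+O(\delta)$. □

**Selecting.** We now use the spare copies to find such a vector.

**Lemma 9** *(Selection) Let $0<\beta_0\le0.1$, and suppose that the conclusion of Lemma 8 holds for $\mathcal U$ with $\beta=\beta_0/40$. If $\delta$ is small enough, then a bounded number of unused spare copies suffices to compute, w.o.p. and in polynomial time, a unit vector $\hat u\in\mathcal U$ with $|a(\hat u)|\ge0.86$ and $b(\hat u)\le\beta_0$.*

**Proof** Let $\psi=\Pi\chi/\|\Pi\chi\|$ and $B_c=\Pi B\Pi$. By Lemma 6, $B_c$ is within $O(\delta)$ in norm of $p\,\psi\otimes\psi+B'$, where $B'\psi=0$ and $0\preceq B'\preceq0.71$. For centred unit vectors $u$, we have $\langle u,B'u\rangle=b(u)^2+O(\delta)$.

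By the Weierstrass theorem, choose a polynomial $q(s)$ that is within $0.001$ of $1$ on $[0.965,1]$ and within $0.001$ of $-s/\beta_0^2$ on $[0,0.71]$. If $\delta$ is small in terms of $q$, then on centred unit vectors the form $\langle u,q(B_c)u\rangle$ is within $0.0015$ of

$$\mathcal J(u)=a(u)^2/p-b(u)^2/\beta_0^2.$$

We can estimate this form on $\mathcal U$. Restricting, rescaling and centring the spare copies gives independent matrices $B_c+E_t$, for $t\le\deg q$. The noise matrices underlying the $E_t$ are independent of $\hat C$ and $\mathcal U$. W.o.p. $\|E_t\|=O(\log n)$. For unit vectors chosen independently of $E_t$, w.o.p. $|\langle u,E_tu'\rangle|=O(\log^2n/\sqrt m)$.

Replace the factors one at a time. For fixed unit vectors $u,u'$, w.o.p.

$$\big|\langle u,(B_c+E_1)\cdots(B_c+E_t)u'\rangle-\langle u,B_c^tu'\rangle\big|\le(\log n)^{O(1)}/\sqrt m.$$

Apply this to an orthonormal basis of $\mathcal U$. Since $\dim\mathcal U$ is polylogarithmic, Assumption 1 shows that we obtain a quadratic form within $0.002$ of $\mathcal J$ on the unit sphere of $\mathcal U$. Let $\hat u$ be its top eigenvector.

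The vector of Lemma 8, normalized, has $\mathcal J\ge0.763/p-0.001$. So $\mathcal J(\hat u)\ge0.758/p$, which gives $a(\hat u)^2\ge0.758$. Since $a(\hat u)^2/p\le1+o(1)$, it also gives $b(\hat u)\le\beta_0$. □

The same spare copies serve all sets $S$ and cells $w$ at a given depth, so $O(h)$ copies are enough.

**Splitting.** Step 5 runs one round. If (2) assigns $i$ to the cell $y$, we append the bit $0$ when $(L\hat u_y)_i>0$, and the bit $1$ otherwise. Here $\hat u_y$ is the vector selected for $S\setminus g$ and $y$.

**Lemma 10** *(Extension) If $\beta_0$ and $\delta$ are below an absolute constant, then w.o.p. the resulting depth-$(\ell+1)$ estimates follow $0.06$-good channels with $\Delta\le\Delta_0$.*

**Proof** We first make the signs agree across $g\in S$. Extend the selected vectors by zero to $V_S$, where $\chi_y$ has norm $1+o(1)$. If two of them have the same sign of $a$, their inner product is at least $2(0.86)^2-1-o(1)>0$. If they have opposite signs, it is negative. The algorithm flips each vector so that its inner product with the one for $g_0$ is positive. Exchanging the two children of $y$ is a tree automorphism, so we may then assume that $a_y:=a(\hat u_y)\ge0.86$.

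Let $P'$ be the depth-$\ell$ output channel, and let $r_y$ be the function in (9) for $\hat u_y$. By the independence noted after (9), the new output channel is

$$P^+(y1|z)=P'(y|z)\,Q\big(\lambda_0(a_y\chi_y(z)+r_y(z))\big),\qquad P^+(y0|z)=P'(y|z)-P^+(y1|z).$$

The kernel $\kappa-\chi_y\otimes\chi_y$ has norm at most $\kappa_0$ on any cell $w$. So Cauchy–Schwarz for this kernel gives

$$\int_wr_y^2\le\kappa_0\beta_0^2\quad\text{for all cells }w,y.\tag{10}$$

Average over $z$ in a child of $w$. Since $0.86\lambda_0>2$, the probability of the right cell with the wrong bit is at most $Q(2)+O(\beta_0)\le0.0228+O(\beta_0)$.

If $y$ is at distance $k\ge1$ from $w$, then $\chi_y(z)=0$. By Lemma 5 and (10), each child of $y$ has probability at most $2^{1-k}\varepsilon'_k(\frac12+O(\beta_0))$. These children are at distance $k+1$ at the new depth. So we may take

$$\varepsilon^+_1=0.0228+O(\beta_0),\qquad\varepsilon^+_{k+1}=(1+O(\beta_0))\,\varepsilon'_k.$$

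For small $\beta_0$, these numbers satisfy $\varepsilon_k^+\le0.7^k$ and sum to at most $0.06$.

It remains to bound $\Delta(P^+)$. Define $P^0$ in the same way as $P^+$, but with $r_y=0$ and with $\bar P'(y|w)$ in place of $P'(y|z)$ for $z\in w$. Then $P^0$ is constant on each new cell, so $\Delta(P^0)=0$. For $z\in w$, put

$$e(z)=\|P^+(\cdot|z)-P^0(\cdot|z)\|_2\le\delta+O(1)\sum_y\bar P'(y|w)\,|r_y(z)|.$$

By (10), $e$ has $L^2(w)$ norm $O(\delta+\beta_0)$. Since $e\le2$, its $L^3(w)$ norm is $O((\delta+\beta_0)^{2/3})$. At every depth, the integral of $\kappa(z,\cdot)^{3/2}$ over the cell of $z$ is $O(\sum_j2^{-j}2^{3j/4})=O(1)$. Hölder's inequality now gives $\Delta(P^+)=O((\delta+\beta_0)^{2/3})\le\Delta_0$. Concentration and averaging over $g$ are as in Lemma 4. □

### A.5 Final Steps

Choose the constants in the following order:

1. $\beta_0$ for Lemma 10;
2. $T_2$ and $q$ for Lemmas 8 and 9;
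3. $\delta$ small enough for Lemmas 7–10;
4. $T_1$ as in Section A.3;
5. $K$ as in Section A.2.

There are $2^K=n^{O(1)}$ sets $S$, so the running time is polynomial.

The trivial depth-$0$ estimates follow the trivial channel w.o.p. By induction on $\ell$, w.o.p. the estimate on each $V_{[K]\setminus g}$ has depth $h$ and follows a $0.06$-good channel $P$.

The last round uses the working copy without added noise. Thus (4) and (6) hold with $\lambda_0$ replaced by $\lambda(1-o(1))$. Cells are now leaves, so $\Delta(P)=0$.

We sharpen the bounds on (7) and (8). Let

$$e_w^2=\sum_{s,s'}P(s'|s)\big(\bar\kappa(w,s')-\bar\kappa(w,s)\big)^2.$$

A pair $s,s'$ at distance $j$ contributes only if one member is at distance less than $j$ from $w$ and the other is at distance exactly $j$. By (3),

$$e_w^2\le2\sum_j(j+1)\varepsilon_j=O(1).$$

The triangle inequality in (7) gives $\sqrt V\ge\sqrt{2(k+1)}-e_w-e_y-o(1)$. Cauchy–Schwarz in (8) gives $\Lambda\le O(\sqrt V)$. Hence (6) becomes

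$$P'(y|w)\le Q\big((\lambda-o(1))\sqrt{k/2}-O(1)\big).$$

A point has an error in its first $d$ bits only if it is sent to a leaf at distance $k>h-d$. Since $h-d\to\infty$, this has probability at most

$$\sum_{k>h-d}2^{k-1}2^{-(\rho-o(1))k}=2^{-(\rho-1-o(1))(h-d)}\le n^{-1-\eta+o(1)}.$$

The $K$ estimates are aligned as in Lemma 4. A union bound over the $n$ points proves Theorem 1. □

## B Proof of Theorem 2

Take $\sigma=1$ and $k=h-d\le\log_2n$. Put

$$\nu=\max\{\lambda/2,\sqrt{2\log2}\},\qquad\mathcal E=\lambda^2/2-\lambda\nu+\nu^2-\log2.$$

If $\rho\ge2$, then $\mathcal E=(\rho-1)\log2$. If $\rho<2$, then $\mathcal E=(\lambda-\nu)^2/2<\log2$. In both cases $k\mathcal E\le(1-\eta')\log n$ for some fixed $\eta'>0$.

We first treat a single point. The exponent below is that of orthogonal coding, as in [12].

**Lemma 11** *(One point) Let $X$ be a uniform leaf, and let $\lambda'=\lambda+o(1)$. Suppose that we observe $Y_v=\lambda'\chi_v(X)+\xi_v$ for all $|v|<h$, where the $\xi_v$ are independent standard Gaussians. Then every estimator of the first $d$ bits of $X$ errs with probability at least $e^{-k\mathcal E}n^{-o(1)}$.*

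**Proof** Reveal the first $d-1$ bits, and call this word $w$. Let $\mathbb P_0$ be the law of pure noise. In a subtree with $k$ levels, let $S(y)=\sum_v\chi_v(y)Y_v$ be the signed sum along the path from the root of the subtree to the leaf $y$. Define

$$Z(\theta)=2^{-k}\sum_ye^{\theta S(y)-\theta^2k/2}.$$

Relative to $\mathbb P_0$, the two values of the $d$-th bit have likelihood ratios $e^{\lambda'Y_w-\lambda'^2/2}Z_0$ and $e^{-\lambda'Y_w-\lambda'^2/2}Z_1$ on the coordinates at and below $w$. Here $Z_0$ and $Z_1$ are independent copies of $Z(\lambda')$, also independent of $Y_w$. The Bayes error is half the expected minimum of the two ratios. For every $t>0$, it is therefore at least

$$c\,t\,\mathbb P_0(Z(\lambda')\ge t)^2,\tag{11}$$

where $c>0$ depends only on $\lambda$.

Put $s_n=(\log n)^{2/3}$. We claim that

$$\mathbb P_0\big(\max_yS(y)\ge\nu k-s_n\big)\ge2^ke^{-\nu^2k/2-O(s_n)}.\tag{12}$$

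Let $\mathbb P_\nu$ have density $Z(\nu)$ with respect to $\mathbb P_0$. Under $\mathbb P_\nu$, a uniformly chosen path $y^*$ has drift $\nu$. With probability $1-o(1)$, for every $j\le k$, the last $j$ steps of this path sum to within $s_n$ of $\nu j$.

Condition on such a path. A leaf $y$ at distance $j\ge1$ from $y^*$ shares its first $k-j$ steps, reverses the sign of the next step, and ends with $j-1$ steps of pure noise. So $e^{\nu(S(y)-S(y^*))}$ has conditional mean at most $e^{-\nu^2j/2+O(s_n)}$. There are $2^{j-1}$ such leaves, and $\nu^2\ge2\log2$. Hence the sum over all $y$ has conditional mean $e^{O(s_n)}$.

By Markov's inequality, the event

$$\max_yS(y)\ge\nu k-s_n,\qquad Z(\nu)\le2^{-k}e^{\nu^2k/2+O(s_n)}$$

has $\mathbb P_\nu$-probability at least $1/2$. Dividing by the bound on the density gives (12).

Now apply (11) with $t=2^{-k}\exp(\lambda'(\nu k-s_n)-\lambda'^2k/2)$. By (12), the Bayes error is at least $\exp(-k\mathcal E-o(\log n))$. □

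For a point $i$, consider the posterior law of $x_i$ given $W$ and all the other labels. Let $r_i$ be the odds, under this law, against the true first $d$ bits of $x_i$.

**Lemma 12** *(Many points) $\sum_ir_i\to\infty$ in probability.*

**Proof** Let $I$ consist of the first $\lceil n/\log^3n\rceil$ points. By Assumption 1, with probability $1-o(1)$ every leaf has at most $m^+=\lceil(1+1/\log n)m_h\rceil$ points outside $I$ and at most $2|I|2^{-h}$ points inside $I$.

Condition on the labels outside $I$. For $i\in I$, define $r_i^0$ in the same way as $r_i$, but using only the entries $W_{ij}$ with $j\notin I$. The variables $r_i^0$ are then independent. The mean of $r_i^0/(1+r_i^0)$ is the error probability of a draw from the posterior, so it is at least the Bayes error.

Add fictitious labelled points until every leaf has exactly $m^+$ points outside $I$. This can only lower the Bayes error. By (1), the normalized inner products of row $i$ with the vectors $\chi_v$ are then a sufficient statistic. They have the law in Lemma 11, with $\lambda'=\lambda\sqrt{m^+/m_h}$. Hence

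$$\sum_{i\in I}\mathbb E\,\frac{r_i^0}{1+r_i^0}\ge n^{\eta'-o(1)}.$$

The summands are independent and lie in $[0,1]$, so $\sum_{i\in I}r_i^0\to\infty$ in probability.

It remains to restore the entries inside $I$. Their contribution to the log-likelihood ratio of a leaf $y$ against $x_i$ is

$$\sum_{j\in I\setminus i}\big(R_{ij}D_j-D_j^2/2\big),\qquad D_j=\frac\lambda{\sqrt n}\big(\Gamma(y,x_j)-\Gamma(x_i,x_j)\big).$$

The bound on the leaf counts gives $\sum_jD_j^2=O(h|I|/n)=O(\log^{-2}n)$. There are at most $n^2$ pairs $(i,y)$. By a union bound, with probability $1-o(1)$ all these contributions are $o(1)$. Thus $r_i=(1+o(1))r_i^0$ uniformly over $i\in I$. □

**Proof (of Theorem 2)** Let $\mathcal P$ be the true partition at depth $d$. With probability $1-o(1)$, each of its $2^d$ blocks has at least three points. On this event, let $N_i$ be the set of partitions obtained from $\mathcal P$ by moving $i$ to another block. The sets $N_i$ are pairwise disjoint.

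Write $\pi$ for the posterior law of the partition given $W$. Summing the definition of $r_i$ over the labels consistent with $\mathcal P$ gives

$$\mathbb E[r_i\mid W,\mathcal P]=\pi(N_i)/\pi(\mathcal P).$$

Therefore

$$\frac1{\pi(\mathcal P)}\ \ge\ \mathbb E\Big[\sum_ir_i\ \Big|\ W,\mathcal P\Big].$$

The $r_i$ are nonnegative, so Lemma 12 shows that the right side tends to infinity in probability. Thus $\pi(\mathcal P)\to0$ in probability. For any estimator $\hat{\mathcal P}$ and any $\beta>0$,

$$\mathbb P(\hat{\mathcal P}=\mathcal P)\le\beta+\mathbb P(\pi(\mathcal P)>\beta)=\beta+o(1).$$

Since $\beta$ is arbitrary, the theorem follows. □
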